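# WHEN LIPSCHITZIAN STABILITY FORCES UNIQUENESS IN GENERALIZED EQUATIONS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine all real $n\times n$ matrices $A$ for which the pseudo-Lipschitzian (Aubin) property of the solution map to $v\in Az+Q(z)$ implies strong regularity for every operator $Q$ in a given class. For maximal monotone operators, this happens exactly when the symmetric part $S$ of $A$ has at most one negative eigenvalue. For subdifferentials of convex functions, and for variational inequalities over closed convex sets in dimension $n\ge3$, it happens exactly when $S+it(A-S)$ has at most one negative eigenvalue for some $t\in[0,1/\sqrt3]$. No second order regularity of the functions or sets is assumed. The proof combines cyclic monotonicity with a theorem on equilateral triangles under open mappings of the plane.

## 1. INTRODUCTION

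We consider parametric generalized equations

$$0\in f(p,z)+Q(z),\tag{1.1}$$

where $f:\mathbb R^k\times\mathbb R^n\to\mathbb R^n$ and $Q:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone. When $Q=N(\cdot|\Omega)$ is the normal cone operator of a closed convex set, (1.1) is a variational inequality. Let $(\bar p,\bar z)$ satisfy (1.1), let $f$ be strictly differentiable in $z$ there, and put $A=\nabla_zf(\bar p,\bar z)$ and $\bar z^*=-f(\bar p,\bar z)$.

Mordukhovich [14] proved that the adjoint condition

$$[\,0\in A^*y+D^*Q(\bar z,\bar z^*)(y)\,]\ \Rightarrow\ y=0\tag{1.2}$$

characterizes Aubin's pseudo-Lipschitzian property [2] for the linearization of (1.1). This property allows several solution branches. If $A$ is positive semidefinite, however, (1.2) characterizes Robinson's strong regularity [16], for every monotone $Q$; see [14, Corollaries 7.9 and 7.11]. The underlying principle is that a stable monotone multifunction is single-valued [10, 6].

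Later work removed the assumption on $A$ by restricting $Q$. Dontchev and Rockafellar [7] treated polyhedral sets. Second-order cone and semidefinite programs were treated at local minimizers in [5, 4]. Ma and Sun [13] covered all $C^2$-cone reducible sets and showed that the equivalence fails for a certain semialgebraic convex set; earlier examples of stable branching appear in [11]. For subdifferentials of definable prox-regular functions, Ouyang and Milzarek [15] gave a topological test for the equivalence.

Here we return to the setting of [14], where $Q$ is unrestricted, and find the exact condition on $A$. Write $A=S+K$, with $S$ symmetric and $K$ skew, and let $\nu(A)$ be the number of negative eigenvalues of $S$. Put

$$\tau(A):=\inf\big\{|\langle Ke_1,e_2\rangle| : \langle Se_j,e_l\rangle=-\delta_{jl},\ j,l=1,2\big\},\tag{1.3}$$

with $\inf\emptyset=\infty$. Thus $\tau(A)$ is the least rotation of $A$ on a plane where $S$ is negative definite. Our main result, Theorem 6.3, has two parts.

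- Condition (1.2) characterizes strong regularity for all maximal monotone $Q$ if and only if $\nu(A)\le1$.
- It does so for all subdifferentials of closed proper convex functions if and only if $\tau(A)\ge\sqrt3$. For $n\ge3$, the answer is the same for normal cone operators of closed convex sets.

The second part is the substantial one. It shows that sufficiently strong rotation prevents branching on every convex set, even with two directions of nonmonotonicity. The number $\sqrt3=\tan(\pi/3)$ also occurs in Asplund's observation [1] that a plane rotation is 3-cyclically monotone exactly when its angle is at most $\pi/3$. We test monotonicity against a circulant matrix, a device familiar from stability theory in control [19]. The decisive step is topological: it rests on the classical fact that a line on a Fermat cone of degree $m\ge2$ cannot be cut out by one equation with multiplicity one.

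Our results concern all $Q$ in a class at once. They do not settle the conjecture of Drusvyatskiy, Mordukhovich, and Nghia [9] on individual local minimizers.

Section 2 collects background material. Section 3 gives a normal form and an eigenvalue test for the condition $\tau(A)\ge\sqrt3$, and §4 deals with mappings of the plane. We prove sufficiency in §5 and necessity in §6. In §7 we return to (1.1).

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,x\rangle=\operatorname{Re}(u\bar x)$, and regard a complex number also as a real $2\times2$ matrix. The transpose of $A$ is $A^*$.

## 2. LIPSCHITZIAN PROPERTIES AND MONOTONE OPERATORS

We call a closed-graph multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^n$ *regular* at $(\bar z,\bar v)\in\operatorname{gph}F$ if $F^{-1}$ is pseudo-Lipschitzian there. This means that for some $\kappa>0$ and some neighborhoods $U$ of $\bar z$ and $V$ of $\bar v$,

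$$F^{-1}(v)\cap U\subset F^{-1}(v')+\kappa|v-v'|\mathbb B\qquad(v,v'\in V),$$

where $\mathbb B$ is the closed unit ball. The infimum of such $\kappa$ is the *modulus* of regularity. We call $F$ *strongly regular* if, in addition, the neighborhoods can be chosen so that each $F^{-1}(v)\cap U$ is a singleton. The symbol $D^*Q$ denotes the coderivative of [14, §2].

**Proposition 2.1** [14, Theorem 4.1]. *Let $Q$ have closed graph and let $\bar z^*\in Q(\bar z)$. Then $A+Q$ is regular at $(\bar z,A\bar z+\bar z^*)$ if and only if (1.2) holds.*

**Proposition 2.2** [8, §§3F, 3G]. *Let $F$ be regular at $(\bar z,\bar v)$ with modulus at most $\kappa$. Let $g$ have Lipschitz modulus at most $\mu$ at $\bar z$, where $\kappa\mu<1$. Then $F+g$ is regular at $(\bar z,\bar v+g(\bar z))$ with modulus at most $\kappa/(1-\kappa\mu)$. If $F$ is strongly regular, so is $F+g$.*

**Corollary 2.3.** *Let $A+Q$ be regular at a point. For all $B$ sufficiently close to $A$, the mapping $B+Q$ is regular at the corresponding point, and its strong regularity implies that of $A+Q$.*

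*Proof.* Let the modulus be at most $\kappa$, and let $\|B-A\|\le1/(3\kappa)$. Then $B+Q$ has modulus at most $3\kappa/2$. Hence Proposition 2.2 also applies to $B+Q$ and the perturbation $A-B$. $\square$

An operator $Q$ is *3-cyclically monotone* if

$$\sum_{j=0}^2\langle z_j^*,z_j-z_{j+1}\rangle\ge0\quad\text{whenever } z_j^*\in Q(z_j),\tag{2.1}$$

with indices taken modulo 3. Subdifferentials of closed proper convex functions, including normal cone operators, are maximal monotone and satisfy (2.1). If $Q$ is maximal monotone and the symmetric part of $B$ is positive definite, then $(B+Q)^{-1}$ is single-valued and Lipschitz continuous on $\mathbb R^n$. For these facts see [17, Chapter 12].

We say that $A$ is *univalent* for a class of operators if, for every $Q$ in the class, $A+Q$ is strongly regular at each point where it is regular.

An invertible matrix $T$ transforms $(A,Q)$ into $(T^*AT,\,T^*\circ Q\circ T)$. This *congruence* preserves $\nu$, $\tau$, both regularity properties, and all the classes above. Translating the graph of $Q$ preserves maximal monotonicity and (2.1).

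## 3. MATRICES WITH TWO NEGATIVE DIRECTIONS

**Proposition 3.1.** *Let $\nu(A)\ge2$ and $\tau(A)\ge\sqrt3$. Then arbitrarily close to $A$ there are matrices congruent to*

$$\begin{pmatrix}-1+i\beta&0\\0&A_1\end{pmatrix}\quad\text{on }\mathbb C\times\mathbb R^{n-2}.\tag{3.1}$$

*Here $A_1=S_1+K_1$ has positive definite symmetric part $S_1$, and for some $\gamma$ with $\beta>\gamma\ge\sqrt3$,*

$$2|\langle K_1y',y''\rangle|\le\gamma\big(\langle S_1y',y'\rangle+\langle S_1y'',y''\rangle\big)\quad\text{for all }y',y''.\tag{3.2}$$

*Proof.* A skew form on a three-dimensional space vanishes on some plane. Hence $\nu(A)\ge3$ would give $\tau(A)=0$, and so $\nu(A)=2$. For small $\varepsilon>0$, the matrix $S_\varepsilon=S+\varepsilon I$ is nonsingular with two negative eigenvalues.

For a plane $X$ with a Euclidean orthonormal basis $a_1,a_2$, put

$$k(X)=|\langle Ka_1,a_2\rangle|,\qquad d_\varepsilon(X)=\det(\langle S_\varepsilon a_j,a_l\rangle).$$

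On the compact set of planes where $S_\varepsilon$ is negative semidefinite, (1.3) gives

$$k^2\ge3d_0\ge3\max\{d_\varepsilon,\varepsilon^2\}.$$

Thus $d_\varepsilon/k^2$ attains a positive maximum $\gamma^{-2}\le1/3$ on this set, at a plane $X$ where $S_\varepsilon$ is negative definite. Choose a basis of $X$ with $\langle S_\varepsilon e_j,e_l\rangle=-\delta_{jl}$ and $\langle Ke_1,e_2\rangle=\gamma$. Let $Y$ be the $S_\varepsilon$-orthogonal complement of $X$. Then $S_\varepsilon$ is positive definite on $Y$.

Take $y',y''\in Y$ and compare $X$ with the plane spanned by $e_1+sy'$ and $e_2+sy''$. For small real $s$, maximality gives

$$\begin{aligned}&\gamma+s\big(\langle Ky',e_2\rangle+\langle Ke_1,y''\rangle\big)+s^2\langle Ky',y''\rangle\\&\qquad\ge\gamma-\tfrac12\gamma s^2\big(\langle S_\varepsilon y',y'\rangle+\langle S_\varepsilon y'',y''\rangle\big)+O(s^4).\end{aligned}$$

The first order term must vanish, so $K$ does not couple $X$ and $Y$. The second order terms, applied to $\pm y''$, give (3.2). Hence $A+\varepsilon I$ is congruent to (3.1) with $\beta=\gamma$. It remains to increase $\beta$ slightly. $\square$

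**Corollary 3.2.** *One has $\tau(A)\ge\sqrt3$ if and only if the Hermitian matrix $S+itK$ has at most one negative eigenvalue for some $t\in[0,1/\sqrt3]$.*

*Proof.* Suppose a pair in (1.3) has $|\langle Ke_1,e_2\rangle|=\beta<\sqrt3$. On its complex span, the form $S+itK$ has a matrix with eigenvalues $-1\pm t\beta$. Both are negative for all the indicated $t$.

Conversely, let $\tau(A)\ge\sqrt3$. If $\nu(A)\le1$, take $t=0$. Otherwise use the approximating matrices of Proposition 3.1 with $t=1/\gamma$. The first block contributes one negative eigenvalue, and by (3.2) the second contributes none. Pass to the limit along a subsequence on which $t$ converges. $\square$

**Example 3.3.** Let $A$ be block diagonal with blocks $\begin{pmatrix}a_j&b_j\\-b_j&c_j\end{pmatrix}$, as for a quadratic zero-sum game. Suppose $a_1,c_1<0$ and $a_j,c_j>0$ for $j\ge2$, so that neither player has a convex cost. By Corollary 3.2, $\tau(A)\ge\sqrt3$ exactly when

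$$\frac{b_1^2}{a_1c_1}\ge3\qquad\text{and}\qquad\frac{b_1^2}{a_1c_1}\ge\frac{b_j^2}{a_jc_j}\quad(j\ge2).$$

## 4. OPEN MAPPINGS OF THE PLANE

A mapping is *discrete* if every point is isolated in its fiber. The next proposition is a local form of a result of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [3]. Like their proof, ours uses lifted segments and the Jordan curve theorem.

**Proposition 4.1.** *Let $g:\mathbb C\to\mathbb C$ be Lipschitz continuous, let $D$ be an open disc, and let $\rho,\ell>0$. Assume that*

$$\operatorname{dist}(\xi,g^{-1}(u))\le\ell|u-g(\xi)|\quad\text{whenever }\xi\in D,\ |u-g(\xi)|\le\rho.\tag{4.1}$$

*Then $g$ is open and discrete on $D$.*

*Proof.* Openness is immediate. Fix $\xi_0\in D$ and normalize $g(\xi_0)=0$. Let $D_r\subset D$ be a closed disc of radius $r$ about $\xi_0$. By the area formula, almost every value has finitely many preimages in $D_r$. Choose $q$ with $0<|q|<\min\{\rho,r/(2\ell)\}$ such that this holds for both $q$ and $-q$.

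Every zero of $g$ in $D_{r/2}$ equals $c(0)$ for a continuous curve $c:[-1,1]\to D_r$ with $g(c(s))=sq$. To see this, apply (4.1) successively to the values $\pm jq/N$, $1\le j\le N$, and interpolate linearly. The resulting curves are $\ell|q|$-Lipschitzian, so the Arzelà–Ascoli theorem applies as $N\to\infty$.

If $D_{r/2}$ contained infinitely many zeros, two of these curves would have the same endpoints but different values at $s=0$. Both curves are injective, and they can meet only at equal parameters. Their arcs between the last meeting before $0$ and the first meeting after $0$ therefore form a Jordan curve in $D_r$. The function $\operatorname{Im}(\bar qg)$ vanishes on that curve, so it has a local extremum inside. This contradicts openness. $\square$

**Proposition 4.2** (Stoïlow [18]; see also [12]). *Let $g:D\to\mathbb C$ be continuous, open, and discrete, and let $\xi\in D$. There are an integer $m\ge1$, a number $a>0$, and a homeomorphism $\Phi$ of the open unit disc $\Delta$ onto a neighborhood of $\xi$ such that*

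$$\Phi(0)=\xi,\qquad g(\Phi(\zeta))=g(\xi)+a\zeta^m.$$

The homeomorphism $\Phi$ may reverse orientation. Put $\omega=e^{2\pi i/3}$, and for a triple of complex numbers define

$$\xi_+=\tfrac13\sum_{j=0}^2\omega^{-j}\xi_j,\qquad\xi_-=\tfrac13\sum_{j=0}^2\omega^{j}\xi_j.$$

Up to a common additive constant, $\xi_j=\xi_+\omega^j+\xi_-\omega^{-j}$. Thus the conditions $\xi_-=0$ and $\xi_+\ne0$ describe positively oriented equilateral triangles.

**Theorem 4.3.** *Let $g:D\to\mathbb C$ be continuous, open, and discrete. Suppose that for every triple in $D$ with $\xi_-=0$ and $\xi_+\ne0$, the values $u_j=g(\xi_j)$ satisfy*

$$u_+/\xi_+\notin(-\infty,0].\tag{4.2}$$

*Then $g$ is a local homeomorphism.*

*Proof.* Take $\Phi$ and $m$ as in Proposition 4.2. We must show that $m=1$. On $\Delta^3$ define

$$X(\zeta)=\sum_j\omega^j\Phi(\zeta_j),\qquad Y(\zeta)=\sum_j\omega^{-j}\Phi(\zeta_j),\qquad U(\zeta)=\sum_j\omega^{-j}\zeta_j^m.$$

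These functions vanish on the line $\Lambda=\{\zeta_0=\zeta_1=\zeta_2\}$. By (4.2), for every $s\in[0,1]$,

$$X(\zeta)=0,\quad(1-s)U(\zeta)+sY(\zeta)=0\quad\Longrightarrow\quad\zeta\in\Lambda.\tag{4.3}$$

In particular, $X$ has no zeros on $V=\{\zeta\in\Delta^3\setminus\Lambda:U(\zeta)=0\}$.

*Step 1.* For $\zeta\in V$, consider the winding number about $0$ of the loop $t\mapsto X(e^{it}\zeta)$, $0\le t\le2\pi$. It is locally constant in $\zeta$. The equation $U=0$ defines a smooth projective plane curve, which is connected. The set $V$ fibers over this curve with one point removed, and its fibers are punctured discs. Hence $V$ is connected, and the winding number is a constant $k\in\mathbb Z$.

*Step 2.* For $0<\varepsilon<1/2$, put

$$C_\varepsilon=\{(\varepsilon,\zeta_1,\zeta_2)\in\mathbb C^3:U=0,\ |\zeta_1|\le1/2\}\subset\Delta^3.$$

This is a compact Riemann surface with boundary. The boundary consists of $m$ circles, positively parametrized by

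$$\zeta_1=\tfrac12e^{it},\qquad\zeta_2=\eta\,\zeta_1\big(1+\omega\varepsilon^m\zeta_1^{-m}\big)^{1/m},\qquad\eta^m=-\omega,$$

where the principal root is taken. As $\varepsilon\to0$, these loops converge uniformly to the loops $e^{it}(0,1/2,\eta/2)$ of Step 1. For small $\varepsilon$, the total winding number of $X$ on $\partial C_\varepsilon$ is therefore $mk$. The only zero of $X$ on $C_\varepsilon$ is $\zeta^\varepsilon=(\varepsilon,\varepsilon,\varepsilon)$. Its index is thus $mk$.

*Step 3.* We compute this index in a second way. Keep $\zeta_0=\varepsilon$ fixed, and regard $X,Y,U$ as functions of $(\zeta_1,\zeta_2)$. By (4.3), the mappings $(X,U)$ and $(X,Y)$ have the same local degree at $\zeta^\varepsilon$. The latter is $\Phi\times\Phi$ followed by an affine isomorphism, so this degree is $\pm1$.

Since $\partial U/\partial\zeta_2\ne0$ at $\zeta^\varepsilon$, the functions $w=\zeta_1-\varepsilon$ and $U$ are local holomorphic coordinates. In these coordinates, the homotopy $(X(w,sU),U)$, $0\le s\le1$, vanishes only at the origin. Hence the local degree of $(X,U)$ equals the index of $X(\cdot,0)$, which is $mk$ by Step 2.

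We obtain $mk=\pm1$, and so $m=1$. $\square$

## 5. LINEAR GENERALIZED EQUATIONS

In this section $Q$ is maximal monotone and $F=A+Q$. After a translation, the reference point is $(0,0)$. We first eliminate the directions in which $A$ is monotone.

**Proposition 5.1.** *Let $S=\operatorname{diag}(-I_d,S_1)$ with $S_1$ positive definite, and let $0<\lambda<1$. Write $z=(x,y)$ and $v=(u,b)$, where $x,u\in\mathbb R^d$. Then*

$$(z,v)\mapsto(\xi,b),\qquad\xi=x+\lambda u,\tag{5.1}$$

*is a bi-Lipschitzian bijection of $\operatorname{gph}F$ onto $\mathbb R^n$. Denote the resulting value of $u$ by $g_b(\xi)$. If $F$ is regular at $(0,0)$, then for all small $b$ the mappings $g_b:\mathbb R^d\to\mathbb R^d$ satisfy (4.1) on a common open ball $D$ about $0$.*

*Proof.* Let $P(x,y)=(x,0)$. In the variables (5.1), the inclusion $v\in F(z)$ reads

$$(\xi/\lambda,b)\in(A+\lambda^{-1}P)z+Q(z).$$

The symmetric part of $A+\lambda^{-1}P$ is positive definite. Hence $z$, and with it $u=(\xi-x)/\lambda$, is a Lipschitz continuous function of $(\xi,b)\in\mathbb R^n$.

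For small $\xi$, $b$, and $u'-u$, regularity provides $z'\in F^{-1}(u',b)$ with $|z'-z|\le\kappa|u'-u|$. Then $\xi'=x'+\lambda u'$ satisfies $g_b(\xi')=u'$ and $|\xi'-\xi|\le(\kappa+\lambda)|u'-u|$. $\square$

**Theorem 5.2.** *If $\nu(A)\le1$, then $A$ is univalent for maximal monotone operators.*

*Proof.* By Corollary 2.3, we may replace $A$ by $A+\varepsilon I$ for a small $\varepsilon>0$. After a congruence, Proposition 5.1 applies with $d\le1$. If $d=0$, the solution is determined by $b$. If $d=1$, each $g_b$ is continuous and open on the interval $D$. It has no local extrema and is therefore injective. In both cases the solution is locally unique. $\square$

**Theorem 5.3.** *If $\tau(A)\ge\sqrt3$, then $A$ is univalent for maximal monotone operators that are 3-cyclically monotone.*

*Proof.* Let $F=A+Q$ be regular at $(0,0)$. By Theorem 5.2, Proposition 3.1, and Corollary 2.3, we may assume that $A$ has the form (3.1), (3.2). Put

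$$\sigma=\frac1\gamma,\qquad t=\frac{1-\sqrt3\,\sigma}{2},\qquad\lambda=\frac1{1+\sigma\beta}.$$

Then $\sigma\beta>1$. The inequality $\gamma\ge\sqrt3$ gives $0\le t<1/2$. For triples of vectors define

$$\mathcal B(v,z)=\frac29\sum_{j=0}^2\langle v_j,\ z_j-tz_{j+1}-(1-t)z_{j-1}\rangle.$$

Applying (2.1) in both cyclic orders, we get

$$\mathcal B(v,z)\ge\mathcal B(Az,z)\quad\text{whenever }v_j\in F(z_j).\tag{5.2}$$

The form $\mathcal B$ vanishes when either triple is constant. Since $1-t\omega-(1-t)\bar\omega=\frac32(1+i\sigma)$, complex triples satisfy

$$\mathcal B(u,x)=\operatorname{Re}\big[(1-i\sigma)u_+\overline{x_+}+(1+i\sigma)u_-\overline{x_-}\big].\tag{5.3}$$

Up to a constant, a triple in $\mathbb R^{n-2}$ has the form $y_j=y'\cos(2\pi j/3)+y''\sin(2\pi j/3)$. The same computation, together with (3.2), gives

$$\mathcal B(A_1y,y)=\tfrac12\big[\langle S_1y',y'\rangle+\langle S_1y'',y''\rangle+2\sigma\langle K_1y',y''\rangle\big]\ge0.$$

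Now take three points with $(u_j,b)\in F(x_j,y_j)$ and a common $b$. From (5.2) and (5.3) we obtain

$$\mathcal B(u,x)\ge(\sigma\beta-1)|x_+|^2-(\sigma\beta+1)|x_-|^2.\tag{5.4}$$

We claim that each $g_b$ from Proposition 5.1 satisfies (4.2). Otherwise there is a triple with $\xi_-=0$, $\xi_+\ne0$, and $u_+=-s\xi_+$ for some $s\ge0$. By (5.1),

$$u_-=-x_-/\lambda,\qquad x_+=(1+\lambda s)\xi_+\ne0.$$

Then (5.3) gives $\mathcal B(u,x)\le-(\sigma\beta+1)|x_-|^2$. This contradicts (5.4), because $\sigma\beta>1$.

By Proposition 4.1 and Theorem 4.3, $g_b$ is a local homeomorphism on $D$ for every small $b$. Choose a disc $D'$ about $0$, with closure in $D$, such that $g_0$ is injective on its closure. For small $(u,b)$,

$$\deg(g_b,D',u)=\deg(g_0,D',0)=\pm1.$$

A local homeomorphism has the same local degree, $1$ or $-1$, throughout a connected domain. Hence $g_b(\xi)=u$ has exactly one solution in $D'$. Since $(\xi,b)$ determines $z$, the mapping $F$ is strongly regular. $\square$

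## 6. NECESSITY OF THE CONDITIONS

**Example 6.1.** Let $N\ge3$ be an integer and let $0\le\beta<\tan(\pi/N)$. Choose $c$ with

$$1+\beta^2<c<\cos^{-2}(\pi/N),$$

and define a finite convex function on $\mathbb C$ by

$$\varphi(x)=\frac c2\Big(\max_{0\le j<N}\langle n_j,x\rangle\Big)^2,\qquad n_j=e^{(2j+1)\pi i/N}.$$

Parametrize the graph of $\partial\varphi$ by $w=x+x^*\in\mathbb C$, and put $G(w)=(-1+i\beta)x+x^*$. The mapping $G$ is continuous and is linear on each of $2N$ cones, which are of two alternating kinds.

On a cone of the first kind, $x$ ranges over a sector where $x^*=c\langle n_j,x\rangle n_j$. As functions of $x$, the mappings $w$ and $G$ have determinants $1+c>0$ and $1+\beta^2-c<0$.

On a cone of the second kind, $x$ lies on a ray between two sectors. After a rotation, $x=r\ge0$ and $x^*=c'r+is$, where $c'=c\cos^2(\pi/N)<1$ and $|s|\le c'r\tan(\pi/N)$. Then

$$w=(1+c')r+is,\qquad G=(c'-1)r+i(\beta r+s).$$

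As functions of $(r,s)$, these again have determinants of opposite signs.

Thus $G$ maps each cone onto a cone of angle in $(0,\pi)$ and reverses orientation. It also commutes with rotation by $2\pi/N$. The images of two consecutive cones must therefore have total angle $2\pi-2\pi/N$. It follows that $G$ is an $(N-1)$-sheeted covering of the punctured plane.

The inverses of the finitely many linear pieces have a common bound $\kappa$. Any segment $[u,u']$ can be lifted, starting at any preimage of $u$, to a path of length at most $\kappa|u-u'|$. For segments meeting $0$, this follows from homogeneity. Hence $G$ and $(-1+i\beta)+\partial\varphi$ are regular at the origin, while each small nonzero value has $N-1$ small preimages.

**Proposition 6.2.** *Let $N\ge3$ and $\tau(A)<\tan(\pi/N)$.*

(i) *There is a convex piecewise linear-quadratic function $\psi$ such that $A+\partial\psi$ is regular at $(0,0)$, and there are arbitrarily small $v$ with exactly $N-1$ preimages, all tending to $0$ with $v$.*

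(ii) *If $n\ge3$, there is a closed convex semialgebraic set $\Omega$ such that $A+N(\cdot|\Omega)$ is regular but not strongly regular at some point.*

*Proof.* After a congruence, the upper left $2\times2$ block of $A$ is $-1+i\beta$ with $0\le\beta<\tan(\pi/N)$. Take $\varphi$ from Example 6.1.

For (i), let $\psi(x,0)=\varphi(x)$ and $\psi(x,y)=\infty$ for $y\ne0$. The inclusion $(u,b)\in Az+\partial\psi(z)$ means precisely that $y=0$ and $u\in(-1+i\beta)x+\partial\varphi(x)$.

For (ii), we pass to an epigraph, as in [13]. Write $z=(x,r,y)$ and put

$$\Omega=\{(x,r,y):r\ge\varphi(x),\ y=0\}.$$

The last $n-3$ rows of the inclusion impose no restriction, so we may take $n=3$. Near the point $z=0$ with normal vector $(0,-1)$, the graph of $N(\cdot|\Omega)$ has the bi-Lipschitzian parametrization

$$(w,\mu)\mapsto\big((x,\varphi(x)),\ \mu(x^*,-1)\big),$$

with $(w,\mu)$ near $(0,1)$. For suitable fixed vectors $a,a'$, the corresponding value of $A+N(\cdot|\Omega)$ is

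$$\big(G(w),\ \langle a,x\rangle-\mu\big)+\big[\varphi(x)a'+(\mu-1)(x^*,0)\big].$$

The first term is regular, as one sees by solving first for $w$ and then for $\mu$. It is not locally injective. The bracket has Lipschitz modulus zero at $(0,1)$. Applying Proposition 2.2 in both directions shows that the sum is regular but not strongly regular. Different parameters with the same value $v$ give different points $z$, because the normal vector equals $v-Az$. This proves (ii). $\square$

**Theorem 6.3.** *Let $A=S+K$ be a real $n\times n$ matrix.*

(i) *$A$ is univalent for maximal monotone operators if and only if $\nu(A)\le1$.*

(ii) *The following are equivalent:*

- (a) *$\tau(A)\ge\sqrt3$;*
- (b) *$S+itK$ has at most one negative eigenvalue for some $t\in[0,1/\sqrt3]$;*
- (c) *$A$ is univalent for 3-cyclically monotone maximal monotone operators;*
- (d) *$A$ is univalent for subdifferentials of closed proper convex functions.*

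*These conditions imply, and for $n\ge3$ are equivalent to:*

- (e) *$A$ is univalent for normal cone operators of closed convex sets.*

*Proof.* Corollary 3.2 gives (a)$\Leftrightarrow$(b), and Theorem 5.3 gives (a)$\Rightarrow$(c). Clearly (c)$\Rightarrow$(d)$\Rightarrow$(e). Proposition 6.2 with $N=3$ gives (d)$\Rightarrow$(a), and (e)$\Rightarrow$(a) when $n\ge3$.

Sufficiency in (i) is Theorem 5.2. If $\nu(A)\ge2$, then $\tau(S)=0$. Take $\psi$ from Proposition 6.2(i) for the matrix $S$. The operator $Q=\partial\psi-K$ is maximal monotone, and $A+Q=S+\partial\psi$ is regular but not strongly regular. $\square$

## 7. NONLINEAR GENERALIZED EQUATIONS AND VARIATIONAL INEQUALITIES

The next theorem replaces the semidefiniteness assumption of [14, §7] for maximal monotone $Q$. Let $E$ be the linear span of $\operatorname{Dom}Q-\operatorname{Dom}Q$, let $P_E$ be the orthogonal projection onto $E$, and put $A_E=P_EA|_E$.

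**Theorem 7.1.** *Let $(\bar p,\bar z)$ satisfy (1.1), with $Q$ maximal monotone. Let $f$ be strictly differentiable in $z$ at this point and locally Lipschitzian in $p$ uniformly in $z$. Assume either that $\nu(A_E)\le1$, or that $\tau(A_E)\ge\sqrt3$ and $Q$ is 3-cyclically monotone. Then:*

(i) *Condition (1.2) is necessary and sufficient for strong regularity of the linearization $z\mapsto f(\bar p,\bar z)+A(z-\bar z)+Q(z)$ at $(\bar z,0)$.*

(ii) *Condition (1.2) is sufficient for the solution map of (1.1) to be locally single-valued and Lipschitz continuous around $(\bar p,\bar z)$. It is also necessary if $f$ is strictly differentiable in $(p,z)$ there and $\nabla_pf(\bar p,\bar z)$ is surjective.*

*Proof.* Translate so that $\bar z=0$, and hence $\operatorname{Dom}Q\subset E$. Maximality gives $Q(z)+E^\perp=Q(z)$. The operator $Q_E(z)=Q(z)\cap E$ is maximal monotone on $E$ and satisfies (2.1) if $Q$ does. The inclusion $v\in Az+Q(z)$ is equivalent to

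$$z\in E,\qquad P_Ev\in A_Ez+Q_E(z).$$

Thus (i) follows from Proposition 2.1 and Theorem 6.3.

Sufficiency in (ii) now follows from Robinson's implicit function theorem in the form of [6, Theorem 4.1]. For necessity, restrict $p$ to an affine subspace through $\bar p$ on which $\nabla_pf(\bar p,\bar z)$ is invertible. In that case [14, Theorem 5.8, (H1)] shows that the pseudo-Lipschitzian property implies (1.2). $\square$

**Corollary 7.2.** *Let $\Omega$ be a nonempty compact convex set, and let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with $\tau(\nabla f(z))\ge\sqrt3$ on $\Omega$. Suppose that (1.2), with $A=\nabla f(\bar z)$ and $Q=N(\cdot|\Omega)$, holds at every $(\bar z,\bar z^*)\in\operatorname{gph}Q$. Then for every $v$ the variational inequality $v\in f(z)+N(z|\Omega)$ has exactly one solution, and this solution is locally Lipschitzian in $v$.*

*Proof.* Let $\Pi$ be the projection onto $\Omega$. Solutions correspond, through $z=\Pi w$, to preimages of $v$ under

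$$h(w)=f(\Pi w)+w-\Pi w.$$

By Theorem 7.1, $h$ is a local homeomorphism with Lipschitzian local inverses. It is proper because $h(w)-w$ is bounded. Hence it is a covering of $\mathbb R^n$, and therefore a homeomorphism. $\square$

**Remark 7.3.** By Theorem 6.3, no weaker condition on the Jacobian alone gives Theorem 7.1(i) for all operators in the respective classes. The example of Ma and Sun [13] has a symmetric Jacobian. For symmetric $A$, the conditions $\tau(A)\ge\sqrt3$ and $\nu(A)\le1$ coincide, and if they fail, Proposition 6.2(i) produces any finite number $m\ge2$ of stable branches.

## REFERENCES

1. E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., vol. 18, Part 1, Amer. Math. Soc., 1970, pp. 1–9.
2. J.-P. Aubin, *Lipschitz behavior of solutions to convex minimization problems*, Math. Oper. Res. **9** (1984), 87–111.
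3. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.
4. L. Chen, R. Chen, D. Sun, and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv:2408.08232.
5. L. Chen, R. Chen, D. Sun, and J. Zhu, *Aubin property and strong regularity are equivalent for nonlinear second-order cone programming*, arXiv:2406.13798.
6. A. L. Dontchev and W. W. Hager, *Implicit functions, Lipschitz maps, and stability in optimization*, Math. Oper. Res. **19** (1994), 753–768.
7. A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim. **6** (1996), 1087–1105.
8. ———, *Implicit functions and solution mappings*, 2nd ed., Springer, New York, 2014.
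9. D. Drusvyatskiy, B. S. Mordukhovich, and T. T. A. Nghia, *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Anal. **21** (2014), 1165–1192.
10. P. Kenderov, *Semi-continuity of set-valued monotone mappings*, Fund. Math. **88** (1975), 61–69.
11. D. Klatte and B. Kummer, *Nonsmooth equations in optimization*, Kluwer, Dordrecht, 2002.
12. R. Luisto and P. Pankka, *Stoïlow's theorem revisited*, Expo. Math. **38** (2020), 303–318.
13. J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.
14. B. Mordukhovich, *Stability theory for parametric generalized equations and variational inequalities via nonsmooth analysis*, Trans. Amer. Math. Soc. **343** (1994), 609–657.
15. W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.
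16. S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. **5** (1980), 43–62.
17. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.
18. S. Stoïlow, *Leçons sur les principes topologiques de la théorie des fonctions analytiques*, Gauthier-Villars, Paris, 1938.
19. J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control **13** (1968), 539–549.
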